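# An Exact Solution of Stationary Price-Setting Equilibrium under Rational Inattention

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the dynamic pricing model in which rationally inattentive firms design their own signals and prices are strategic complements. Shocks are stationary with $n$ state variables, signals are stationary and Gaussian, and firms use the long-run (golden-rule) criterion. An equilibrium always exists. Every equilibrium in which firms pay attention is given by an explicit formula in $n$ constants that solve $n$ equations. The dynamics are nevertheless infinite dimensional: if the aggregate state is serially correlated, then for almost all shock loadings no such equilibrium has a finite ARMA price level. With equally persistent AR(1) shocks, the response of output to a nominal shock changes sign infinitely often in every such equilibrium, and we determine its frequency and rate of decay.

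**Keywords:** Rational Inattention, Strategic Complementarity, Higher-Order Beliefs, Spectral Factorization

**JEL Classifications:** C62, D83, E31, E32.

## 1 Introduction

A firm with limited attention must decide what to learn. When its best price depends on other prices, this decision depends on what other firms decide to learn. Following Sims (2003), Woodford (2003), and Maćkowiak and Wiederholt (2009), this feedback has become a leading explanation for the real effects of nominal shocks.

The feedback also makes rational inattention (RI) models hard to solve. State space methods deliver the optimal signal for a target with a given finite state vector. In equilibrium the target contains the price level, whose law of motion is unknown. Miao, Wu, and Young (2020, Section 5.1) therefore guess an ARMA process for the price level, solve a semidefinite program, fit a new ARMA process to the result, and iterate. This procedure does not tell us whether an equilibrium exists, whether some finite order is exact, or what the truncation leaves out.

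We solve their equilibrium model exactly. We retain its long-run criterion, Gaussian signals, and scalar action, and allow any stationary Gaussian shocks with finitely many state variables.

Our first result is a formula for the equilibrium (Theorem 1). If firms pay any attention, the price level is a linear combination of the exogenous states passed through one scalar filter. The gain of this filter is obtained, frequency by frequency, from a quadratic equation. The only unknowns are one constant per exogenous state, and they solve a system of as many equations. We use this reduction to prove that an equilibrium always exists.

Our second result is that truncation is almost never exact (Theorem 2). Suppose that prices are strategic complements and the aggregate state is serially correlated. Then, for almost all shock loadings, the price level has no finite-state representation in any equilibrium with positive attention. For AR(1) shocks we find all exceptions. There are none when the aggregate and idiosyncratic shocks are equally persistent.

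Our third result concerns monetary non-neutrality (Theorem 3). With equally persistent AR(1) shocks, positive attention, and any positive degree of complementarity, a nominal expansion produces an infinite sequence of damped booms and recessions. The output response at horizon $t$ behaves like $t^{-3/2}$ times a damped cosine. By contrast, if the signal is fixed to be nominal demand plus white noise, or if there is no complementarity, the response is positive at all horizons.

The formula also accounts for the numerical findings of Miao, Wu, and Young. At their baseline parameter values we prove that the equilibrium is unique and displays the volatility spillover they report. We also prove that the spectrum of the price level is within one percent of an AR(2) spectrum, which explains why their low-order approximation works.

Our analysis draws on three strands of the literature. The first studies dynamic RI for a given target. Maćkowiak, Matějka, and Wiederholt (2018), Miao, Wu, and Young (2020), and Afrouzi and Yang (2021) work in the time domain. Jurado (2023), whose approach is closest to ours, derives an RI version of the Wiener–Kolmogorov filter in the frequency domain. Our Lemma 1 is a version of that filter, and we do not claim it as new. To our knowledge, equilibria that combine persistent shocks, optimal signals, and complementarity have previously been obtained only numerically.

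The second strand studies the infinite regress problem of Townsend (1983). Woodford (2003) and Huo and Takayama (2024) obtain finite-state equilibria with exogenous signals. Makarov and Rytchkov (2012), Huo and Takayama (2024), and Chahrour and Jurado (2024) give examples in which learning from endogenous variables destroys this property. In our model the cause is the choice of signals, and the infinite-dimensional equilibrium can still be written down. Complementarity enters our formula by discounting the precision of private signals, as in Huo and Pedroni (2020).

The third strand studies static games with information choice. Multiple equilibria under entropy costs appear in Myatt and Wallace (2012), where the threshold $1/2$ of Proposition 1 already arises, and in Fulton (2017). Mondria (2010) identifies a static spillover effect.

## 2 Price Setting with Rational Inattention

### 2.1 Environment

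There is a continuum of firms $j\in[0,1]$. Under full information, firm $j$ would charge

$$p^*_{jt}=(1-\gamma)p_t+\gamma q_t+e_{jt},\qquad 0<\gamma\le 1,\tag{1}$$

where $p_t$ is the average price, $q_t$ is nominal demand, and $e_{jt}$ is an idiosyncratic shock. Prices are strategic complements if $\gamma<1$. Real output is $q_t-p_t$. The shocks satisfy

$$q_t=G_1x_{1t},\quad x_{1t}=A_1x_{1,t-1}+B_1\epsilon_{1t},$$

$$e_{jt}=G_2x_{2jt},\quad x_{2jt}=A_2x_{2j,t-1}+B_2\epsilon_{2jt}.$$

The innovations are independent standard Gaussian white noise vectors, stacked as $\epsilon_{jt}$. For $\ell=1,2$, the matrix $A_\ell$ is $n_\ell\times n_\ell$ with spectral radius less than one. Without loss of generality, $(A_\ell,B_\ell)$ is controllable. Let

$$n=n_1+n_2,\quad X_\ell(z)=(I-A_\ell z)^{-1}B_\ell,\quad f_\ell=G_\ell X_\ell,\quad \gamma_1=\gamma,\quad\gamma_2=1.$$

For a function on the unit circle, write $\int h=(2\pi)^{-1}\int_{-\pi}^{\pi}h(e^{i\omega})\,d\omega$. Transfer functions have real Fourier coefficients. We use $|\cdot|$ for the Euclidean norm and set $\langle h,k\rangle=\int hk^*$ for row vectors. The space $H^2$ consists of power series with square-summable coefficients, and $[\cdot]_+$ is the projection of $L^2$ onto $H^2$. The lag operator is $L$.

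Firm $j$ observes the history of

$$s_{jt}=S(L)\epsilon_{jt}+v_{jt}.\tag{2}$$

Here $S$ is any matrix with entries in $H^2$, and $v_{jt}$ is standard Gaussian white noise, independent of all shocks and across firms.

**Problem 1** *(Golden-rule pricing problem)* Given $p^*_{jt}=y(L)\epsilon_{jt}$ with $y\in H^2$, choose the signal dimension and $S$ to minimize

$$\mathbb E\,(p_{jt}-p^*_{jt})^2+\lambda\, I\left(\epsilon_j^t;s_{jt}\mid s_j^{t-1}\right),\qquad p_{jt}=\mathbb E\left[p^*_{jt}\mid s_j^t\right].$$

Here $I$ denotes mutual information and $\lambda>0$ is its cost. We write $\mu=\lambda/2$. An *equilibrium* is a process $p_t=K(L)\epsilon_{1t}$, $K\in H^2$, that equals the average price when every firm solves Problem 1 for the target (1). Idiosyncratic shocks and noises average to zero.

### 2.2 Best Response

Let $\nu$ be an even function of $\omega$, bounded below by a positive constant, with $\log\nu$ integrable. Define

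$$\mathcal O[\nu](z)=\exp\left\{-\frac12\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\log\nu\right\},\qquad |z|<1.\tag{3}$$

This outer function is analytic, bounded, and free of zeros in the unit disk. Its squared modulus on the circle is $1/\nu$.

Let $k(L)\epsilon_{jt}$ be the part of $p_{jt}$ driven by the shocks. All proofs are in the Appendix.

**Lemma 1** *Problem 1 has a solution, and all solutions have the same $k$. The function $k=0$ is optimal if and only if*

$$\langle y,h\rangle\le\sqrt\mu\int|h|\quad\text{for all }h\in H^2.\tag{4}$$

*A nonzero $k\in H^2$ is optimal if and only if $[(1+w)k]_+=y$, where $w>0$ is defined almost everywhere by*

$$w(1+w)|k|^2=\mu.\tag{5}$$

*In this case, with $D=\sqrt\mu\,\mathcal O[1+w]$, the scalar signal with $S=k/D$ is optimal and $p_{jt}=D(L)s_{jt}$.*

The function $w=1/|S|^2$ is the noise-to-signal ratio at each frequency. Partition $k=(k_1,k_2)$ conformably with $\epsilon_{jt}$. In equilibrium $K=k_1$ and $y=(\gamma f_1+(1-\gamma)k_1,f_2)$. We identify an equilibrium with $k$ and call it *attentive* if $k\ne0$. By Lemma 1, a nonzero $k$ is an equilibrium if and only if

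$$[(\gamma_\ell+w)k_\ell]_+=\gamma_\ell f_\ell,\qquad\ell=1,2,\tag{6}$$

with $w$ given by (5). The function $k=0$ is an equilibrium if and only if (4) holds for $y=(\gamma f_1,f_2)$.

## 3 Exact Solution

### 3.1 Reduction to a Finite System

Equations (5) and (6) form a nonlinear Wiener–Hopf system. We begin by solving (6) for a fixed $w$.

**Lemma 2** *Let $w\ge0$ be even with $\log(1+w)$ integrable, and let $g_\ell=\mathcal O[\gamma_\ell+w]$. A function $k_\ell\in H^2$ with $wk_\ell\in L^2$ satisfies (6) if and only if*

$$k_\ell=g_\ell\,C_\ell X_\ell,\qquad C_\ell=\gamma_\ell G_\ell\,g_\ell(A_\ell).$$

The important implication is that $(\gamma_\ell+w)|k_\ell|^2=|C_\ell X_\ell|^2$. This product is rational with known poles, however complicated $w$ may be. Condition (5) involves $k$ only through its modulus, so it becomes an algebraic equation for $w$.

For a nonzero row vector $C=(C_1,C_2)\in\mathbb R^n$, define

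$$R_\ell(z)=C_\ell X_\ell(z)X_\ell(1/z)'C_\ell',\qquad R=R_1+R_2.$$

On the circle, $R_\ell\ge0$ and $R$ has finitely many zeros. Equation (5) now reads

$$w(1+w)\left(\frac{R_1}{\gamma+w}+\frac{R_2}{1+w}\right)=\mu.\tag{7}$$

The left side increases in $w$, $R_1$, and $R_2$. The unique positive root is

$$w_C=\frac{\mu-R_1-\gamma R_2+\sqrt{\Delta_C}}{2R},\qquad \Delta_C=(R_1+\gamma R_2-\mu)^2+4\gamma\mu R.\tag{8}$$

Since $1\le(1+w)/(\gamma+w)\le1/\gamma$, it satisfies

$$\gamma\mu/R\le w_C\le\mu/R.\tag{9}$$

**Theorem 1** *For $C\neq0$, let $g_\ell=\mathcal O[\gamma_\ell+w_C]$. Attentive equilibria are in one-to-one correspondence with the nonzero solutions $C\in\mathbb R^n$ of*

$$C_1=\gamma G_1\,g_1(A_1),\qquad C_2=G_2\,g_2(A_2).\tag{10}$$

*The equilibrium associated with $C$ is*

$$p_t=g_1(L)\,C_1x_{1t},\qquad p_{jt}=p_t+g_2(L)\left(C_2x_{2jt}+\sqrt\mu\,v_{jt}\right),\tag{11}$$

*and it is supported by the signal*

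$$s_{jt}=\frac1{\sqrt\mu}\left(\frac{g_1(L)}{g_2(L)}C_1x_{1t}+C_2x_{2jt}\right)+v_{jt}.\tag{12}$$

*The spectral density of $p_t$ is $R_1/(\gamma+w_C)$.*

If $\gamma=1$, then $g_1=g_2$ and (12) is the familiar signal about one linear combination of the current states. Complementarity adds the filter $g_1/g_2$, through which the firm attends to past aggregate states.

### 3.2 Existence and Uniqueness

**Proposition 1** *An equilibrium exists. It is unique if $\gamma\ge1/2$.*

In particular, (10) has a nonzero solution whenever (4) fails for $y=(\gamma f_1,f_2)$. Section 4.1 gives results for $\gamma<1/2$.

### 3.3 Infinite Regress

A stationary process with a finite ARMA or linear state space representation has a rational spectral density. By Theorem 1, the price level can have such a representation only if it is identically zero or the square root in (8) is rational.

**Theorem 2** *Fix $\gamma<1$, $\lambda$, and $(A_\ell,B_\ell)_{\ell=1,2}$ with $A_1\ne0$. For Lebesgue almost every $(G_1,G_2)\in\mathbb R^n$, there is no attentive equilibrium in which $p_t$ has a rational spectral density.*

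Thus finitely many numbers determine the equilibrium, but generically no finite linear state vector carries its dynamics. Proposition 4 below shows that the exceptional set need not be empty.

## 4 Applications

We now take the AR(1) shocks used by Miao, Wu, and Young (2020). Throughout this section,

$$A_\ell=\rho_\ell\in(0,1),\qquad B_\ell=1,\qquad G_\ell=\sigma_\ell,\qquad\sigma_1>0,\quad\sigma_2\ge0.$$

If $\sigma_2=0$, we set $\rho_2=\rho_1$. Let

$$d_\ell(z)=(1-\rho_\ell z)(1-\rho_\ell/z),\qquad P_\ell=(1-\rho_\ell^2)/d_\ell,\qquad c_\ell=C_\ell^2/\mu.$$

Then $R_\ell=\mu c_\ell/d_\ell$, and $P_\ell$ is the Poisson kernel at $\rho_\ell$. Solutions of (10) are nonnegative, so (10) is equivalent to two scalar equations for $c=(c_1,c_2)\neq 0$:

$$c_\ell=T_\ell(c)\equiv\frac{\gamma_\ell^2\sigma_\ell^2}{\mu}\exp\left\{-\int P_\ell\log(\gamma_\ell+w)\right\}.\tag{13}$$

When $\rho_1=\rho_2=\rho$, we drop the subscripts on $d$ and $P$ and define

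$$\bar c=c_1+c_2,\qquad a=\gamma\bar c,\qquad b=(1-\gamma)c_1,\qquad u=\bar c\,(\gamma+w).$$

Equation (7) becomes $(u-a)(u+b)=du$, so that

$$u=\frac{d+a-b+\sqrt\Gamma}{2},\qquad\Gamma=(d+a-b)^2+4ab.\tag{14}$$

### 4.1 Equilibrium Set and Volatility Spillover

**Proposition 2**

*(i) Every attentive equilibrium satisfies*

$$\frac{\gamma_\ell\sigma_\ell^2}{\mu}-\frac{1-\rho_\ell^2}{\gamma_\ell}\le c_\ell\le\frac{\gamma_\ell\sigma_\ell^2}{\mu}.$$

*(ii) Suppose that $\rho_1=\rho_2=\rho$ and $\sigma_2^2\ge(1-2\gamma)\sigma_1^2$. Then the equilibrium is unique. It is attentive if and only if $\gamma^2\sigma_1^2+\sigma_2^2>\mu(1-\rho^2)^2$.*

*(iii) Suppose that $\sigma_2=0$ and $\gamma<1/2$. Then there are at least three equilibria for all $\lambda$ in some nonempty open interval.*

By part (i), the constants $c_\ell$ approach $\gamma_\ell\sigma_\ell^2/\mu$ as the shocks approach random walks, so no fixed point remains to be computed in the limit. Part (ii) covers the baseline of Miao, Wu, and Young, where $\gamma=0.15$, $\rho=0.95$, and $\sigma_2=10\sigma_1$.

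**Proposition 3** *Suppose that $\sigma_2>0$ and that either $\sigma_1$ or $\sigma_2$ increases. Suppose that the equilibrium is unique before and after the change, and attentive before it. Then $w$ falls strictly at every frequency. For both shocks, the impact response $k_\ell(0)/\sigma_\ell$ and the gain $|k_\ell(e^{i\omega})|/\sigma_\ell$ at every frequency rise strictly.*

### 4.2 Finite-State Representations

**Proposition 4** *Let $\gamma<1$ and $\eta=\rho_2+\rho_2^{-1}-\rho_1-\rho_1^{-1}$. In an attentive equilibrium, $p_t$ has a rational spectral density if and only if*

$$\rho_2<\rho_1,\qquad c_1=\rho_1\eta,\qquad c_2=\frac{1-\gamma}{\gamma}\rho_2\eta.\tag{15}$$

*In that case $p_t$ is an AR(2) process with lag polynomial $(1-\rho_1L)(1-\rho_2L)$. Given $\gamma$ and $\rho_2<\rho_1$, such an equilibrium exists for exactly one pair $(\sigma_1^2/\lambda,\sigma_2^2/\lambda)$.*

With equal persistence no ARMA order is exact, but a low order can be accurate. Suppose that $\sigma_2>0$. Dividing the two equations in (13) and using $(1+w)/(\gamma+w)\le1/\gamma$ gives

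$$\frac{c_1}{c_2}\le\gamma\frac{\sigma_1^2}{\sigma_2^2},\qquad\text{and hence}\qquad\frac ba\le(1-\gamma)\frac{\sigma_1^2}{\sigma_2^2}.\tag{16}$$

Since $u=d+a-b+ab/u$ and $u>a$, we have $d+a-b\le u\le d+a$. The spectral density of $p_t$ is $\mu c_1\bar c/(du)$. Its ratio to the AR(2) density $\mu c_1\bar c/[d(d+a)]$ therefore lies between $1$ and $(1-b/a)^{-1}$ when $b<a$. At the baseline above, $b/a\le0.0085$.

### 4.3 Real Effects of Nominal Shocks

Let $\psi_t$ be the response of output at horizon $t$ to a unit innovation in $\epsilon_1$.

**Theorem 3** *Let $\rho_1=\rho_2=\rho$ and $\gamma<1$, and consider any attentive equilibrium. Let $\zeta$ be the unique solution with $|\zeta|>1$ of*

$$(1-\rho\zeta)(1-\rho/\zeta)=\left(\sqrt b-i\sqrt a\right)^2.$$

*Then $\theta=\arg\zeta\in(0,\pi)$, and there are constants $\kappa>0$ and $\varphi$ such that*

$$\psi_t=t^{-3/2}\,|\zeta|^{-t}\left[\kappa\cos(\theta t+\varphi)+O(1/t)\right].\tag{17}$$

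*In particular, $\psi_t$ changes sign infinitely often.*

Both ingredients of the model are needed for these cycles. If $\gamma=1$, then $b=0$, $u=d+a$, and $\psi_t$ is a positive geometric sequence. The response is also positive and geometric when $\gamma<1$ but the signal is fixed as $q_t$ plus white noise (see Woodford (2003) and Huo and Takayama (2024)).

The ratio $b/a$ governs the departure from geometric decay. By (16), it is small when idiosyncratic shocks dominate. Without idiosyncratic shocks it equals $(1-\gamma)/\gamma$. In that case, Proposition 2(i) shows that as $\rho\to1$ the root converges to the solution of

$$\zeta^{1/2}-\zeta^{-1/2}=\sigma_1\sqrt{\gamma/\mu}\,\left(\sqrt\gamma+i\sqrt{1-\gamma}\right).$$

For large information costs, the ratio of the limiting frequency $\theta$ to the limiting decay rate $\log|\zeta|$ is thus close to $\sqrt{(1-\gamma)/\gamma}$. This is about $2.4$ when $\gamma=0.15$.

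## 5 Conclusion

We have reduced stationary equilibrium in the RI pricing model to a quadratic equation, two scalar spectral factorizations, and one equation per exogenous state. Under complementarity, optimal attention generically produces infinite-dimensional dynamics. With equally persistent AR(1) shocks, it produces cycles in output. The method relies on a scalar action and on the long-run criterion, under which the information cost separates across frequencies. We have not treated discounted steady states or vector actions.

## Appendix

### A Proofs

We use three facts about Hardy spaces (Duren (1970)). Let $g$ be a function of the form (3).

- **(H1)** If $k\in H^2$ is nonzero, then $\log|k|$ is integrable.
- **(H2)** If $k\in H^2$ and $k/g\in L^2$, then $k/g\in H^2$ (Smirnov).
- **(H3)** The space $gH^2$ is dense in $H^2$ (Beurling).

**Proof of Lemma 1:** The signal has spectral density $I+SS^*\succeq I$. Every element of the closed linear span of $s_j^t$ therefore has the form $k(L)\epsilon_{jt}+D(L)v_{jt}$, with $D\in H^2$ and $k=DS\in H^2$. By the Kolmogorov–Szegő formula for the determinant of the prediction error covariance, the information flow is $\frac12\int\log\det(I+SS^*)$. The objective is thus

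$$\int\left\{|y-k|^2+|D|^2+\mu\log\det(I+SS^*)\right\}.\tag{A.1}$$

Define

$$F(r)=\inf_{w>0}\left\{wr^2+\mu\log(1+1/w)\right\},\qquad r\ge0.$$

Then $0\le F(r)\le2\sqrt\mu\,r$. For $r>0$ the infimum is attained where $w(1+w)r^2=\mu$, and

$$F'(r)=2wr=\sqrt{r^2+4\mu}-r\in\left(0,2\sqrt\mu\,\right).$$

The function $r^2/2+F(r)$ has derivative $\sqrt{r^2+4\mu}$, so it is strictly increasing and strictly convex. Hence

$$k\mapsto|k|^2/2+F(|k|)\ \text{ is strictly convex.}\tag{A.2}$$

Let $\|S\|$ be the operator norm at a given frequency. We have $|k|\le|D|\,\|S\|$ and $\det(I+SS^*)\ge1+\|S\|^2$. Taking $w=\|S\|^{-2}$ where $S\ne0$, and noting that $k=0$ where $S=0$, shows that (A.1) is at least

$$\Lambda_y(k)=\int\left\{|y-k|^2+F(|k|)\right\}.$$

This functional is continuous, coercive, and strictly convex on $H^2$. It therefore has a unique minimizer, characterized by nonnegative directional derivatives.

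Since $F$ is Lipschitz, we may differentiate under the integral. At $k=0$ the derivative in direction $h$ is $-2\langle y,h\rangle+2\sqrt\mu\int|h|$. A nonzero $k$ is nonzero almost everywhere by (H1), and the derivative there is $2\langle(1+w)k-y,h\rangle$. These give the two conditions in the lemma.

It remains to attain the lower bound. If the minimizer is zero, take $S=0$. Otherwise, (5) gives $w|k|\le\sqrt\mu$, so $\log(1+w)$ is integrable by (H1) and $D=\sqrt\mu\,\mathcal O[1+w]$ is well defined. For $S=k/D$,

$$|S|^2=\frac{(1+w)|k|^2}{\mu}=\frac1w\le\frac{|k|^2+\sqrt\mu\,|k|}{\mu}.$$

Thus $S\in H^2$ by (H2). Moreover $|D|^2=\mu/(1+w)=w|k|^2$, so (A.1) equals $\Lambda_y(k)$. Because no price rule can do better, $D(L)s_{jt}$ is the conditional expectation of the target. Q.E.D.

**Proof of Lemma 2:** Drop the subscript $\ell$. Let $H^2_-$ be the orthogonal complement of $H^2$ in $L^2$. It is invariant under multiplication by $\bar g$. Write $g(z)=\sum_jg^{(j)}z^j$. For $m\ge0$, the $m$th Fourier coefficient of $\bar gf$ is $\sum_jg^{(j)}GA^{m+j}B$. This gives the prediction formula of Hansen and Sargent (1980),

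$$[\bar gf]_+=G\,g(A)\,X.$$

Let $h=(\gamma+w)k-\gamma f\in L^2$. Equation (6) says that $h\in H^2_-$. Since $\gamma+w=1/(g\bar g)$,

$$\bar gh=k/g-\gamma\bar gf.$$

If $h\in H^2_-$, then $k/g\in L^2$, and so $k/g\in H^2$ by (H2). Projecting onto $H^2$ gives $k/g=\gamma Gg(A)X$.

Conversely, if $k/g=\gamma Gg(A)X$, then $\bar gh\in H^2_-$. Thus $h$ is orthogonal to $gH^2$, and $h\in H^2_-$ by (H3). Q.E.D.

**Proof of Theorem 1:** Let $k$ be an attentive equilibrium and define $w$ by (5). As in the proof of Lemma 1, $wk$ is bounded and $\log(1+w)$ is integrable. Lemma 2 gives $k_\ell=g_\ell C_\ell X_\ell$, with $g_\ell=\mathcal O[\gamma_\ell+w]$ and $C_\ell=\gamma_\ell G_\ell g_\ell(A_\ell)$. Here $C\ne0$ because $k\ne0$. Substituting $|k_\ell|^2=R_\ell/(\gamma_\ell+w)$ into (5) gives (7). Hence $w=w_C$, and $C$ solves (10).

Conversely, let $C\ne0$ solve (10). By controllability $R$ is a nonzero rational function, so $\log(1+w_C)$ is integrable by (9). Set $k_\ell=g_\ell C_\ell X_\ell$. Then $k\in H^2$ is nonzero, and (7) says that (5) holds with $w=w_C$. In particular $wk$ is bounded, and Lemma 2 gives (6).

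The correspondence is one-to-one because $k$ determines $w$, hence $C_\ell X_\ell=k_\ell/g_\ell$, and hence $C_\ell$ by controllability. Equations (11) and (12) follow from Lemma 1 with $D=\sqrt\mu\,g_2$. Q.E.D.

**Proof of Proposition 1:** *Existence.* Set $w_C=\infty$ wherever $R=0$, including the case $C=0$. For a positive integer $M$, replace $w_C$ by $\min(w_C,M)$ on the right side of (10).

By (8) and (9), the truncated function is continuous in $C$ at every frequency. Formula (3) remains valid with $z$ replaced by $A_\ell$. Dominated convergence then shows that the resulting map from $\mathbb R^n$ to itself is continuous. Its range is bounded uniformly in $M$, because the Taylor coefficients of $g_\ell$ are bounded by $\gamma_\ell^{-1/2}$ and $\sum_j\|A_\ell^j\|<\infty$. By Brouwer's theorem it has a fixed point $C^M$.

Let $R^M$, $w^M$, and $g^M_\ell$ be the associated functions, with $w^M$ truncated, and let $k^M_\ell=g^M_\ell C^M_\ell X_\ell$. Pass to a subsequence along which $C^M\to C$.

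Suppose that $C\ne0$. Then $w^M\to w_C$ almost everywhere. Clearing denominators in a nonzero entry of $C_1X_1$ or $C_2X_2$ shows that $R^M\ge\text{const}\cdot|\pi^M|^2$, where $\pi^M$ are polynomials of bounded degree converging to a nonzero polynomial. Each $\pi^M$ is a constant times a product of factors $\beta_0+\beta_1z$ with $\max(|\beta_0|,|\beta_1|)=1$. These constants stay bounded away from zero and infinity for large $M$, and the log moduli of such factors are uniformly bounded in $L^2$. By (9), $\log(\gamma_\ell+w^M)$ is then bounded in $L^2$, so it converges in $L^1$. Therefore $C$ solves (10).

Suppose instead that $C=0$. Then $k^M\to0$ uniformly. The left side of (7) increases in $w$, so truncation gives $w^M(1+w^M)|k^M|^2\le\mu$. Hence $|w^Mk^M|\le\sqrt\mu$. By Lemma 2, $k^M$ satisfies (6) with $w^M$. For every $h\in H^2$,

$$\langle(\gamma f_1,f_2),h\rangle=\langle(\gamma k_1^M,k_2^M),h\rangle+\langle w^Mk^M,h\rangle\le o(1)+\sqrt\mu\int|h|.$$

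Thus $k=0$ is an equilibrium.

*Uniqueness.* Consider

$$\Pi(k)=\int\left\{\gamma|f_1-k_1|^2+|f_2-k_2|^2+F(|k|)\right\}.$$

At any $k$, its directional derivatives equal those of $\Lambda_y$ with $y$ held fixed at $(\gamma f_1+(1-\gamma)k_1,f_2)$. They are therefore nonnegative at an equilibrium. If $\gamma\ge1/2$, then $\Pi$ is strictly convex by (A.2), so there is at most one such point. Q.E.D.

**Proof of Theorem 2:** We may assume that $G_1\ne0$. The matrix $g_1(A_1)$ is invertible, so (10) gives $C_1\ne0$. If $R_1/(\gamma+w_C)$ is rational, then so is $w_C$. By (8), $C$ then belongs to

$$E=\{C\ne0:\ \Delta_C\text{ is a square in }\mathbb C(z)\}.$$

We show that $E$ has dimension less than $n$, and then that the loadings generated by $E$ form a null set.

*Step 1: $R_1$ is nonconstant for almost all $C$.* Choose coordinates in which $x_{1t}$ has covariance matrix $I$. Then $R_1$ is constant if and only if $C_1A_1^jC_1'=0$ for all $j\ge1$. If this held for every $C_1$, both $A_1$ and $A_1^2$ would be skew-symmetric. But then $A_1^2=-A_1'A_1$ would also be symmetric, forcing $A_1=0$. Thus $R_1$ is constant only on a proper algebraic cone.

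*Step 2: every ray outside this cone meets $E$ in a finite set.* Fix $C$ with $R_1$ nonconstant. At the point $\sqrt\alpha\,C$, $\alpha>0$, the function $\Delta$ equals

$$Q(\alpha,z)=(R_1+\gamma R_2)^2\alpha^2+2\mu\left[(2\gamma-1)R_1+\gamma R_2\right]\alpha+\mu^2.$$

As a quadratic in $\alpha$, its discriminant is $-16\mu^2\gamma(1-\gamma)R_1R$, which is not identically zero. It thus has two distinct roots $\alpha_\pm(z)$, which are algebraic functions of $z$. If both were constant, then $R_1+\gamma R_2$ and $(2\gamma-1)R_1+\gamma R_2$ would be constant, and so would $R_1$.

Hence one root, say $\alpha_+$, is a nonconstant meromorphic function on a compact Riemann surface covering the $z$-sphere. It therefore takes every value. Remove the finitely many points at which $z$ is infinite, some $R_\ell$ has a pole, the leading coefficient or the discriminant vanishes, or $d\alpha_+/dz=0$. For all but finitely many $\alpha$, some remaining point has $\alpha_+=\alpha$. At that point

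$$Q(\alpha,\cdot)=(R_1+\gamma R_2)^2(\alpha-\alpha_+)(\alpha-\alpha_-)$$

has a simple zero, so it is not a square.

*Step 3: $\dim E<n$.* We use standard facts about semialgebraic sets (Bochnak, Coste, and Roy (1998, Chapter 2)). They are closed under projection, each is a finite union of smooth manifolds, and the graph of a semialgebraic map has the dimension of its domain.

Let $\chi(z)=\prod_\ell\det(I-A_\ell z)\det(zI-A_\ell)$. Then $\chi^2\Delta_C$ is a polynomial in $(z,C)$. A nonzero $C$ lies in $E$ exactly when this polynomial is the square of a polynomial in $z$. So $E$ is semialgebraic. By Steps 1 and 2 and integration in polar coordinates, $E$ is null. Hence $\dim E<n$.

*Step 4: recovering the loadings.* Let $\delta(z)=\prod_\ell\det(I-A_\ell z)$. By the Fejér–Riesz theorem, there is a unique real polynomial $\pi_C$ of degree at most $n$ with $\pi_C(0)>0$, no zeros in the open disk, and $|\pi_C|^2=|\delta|^2R$ on the circle. This description shows that $C\mapsto\pi_C$ is semialgebraic.

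On the circle $\Delta_C>0$, even where $R=0$. Therefore

$$V_\ell\equiv R(\gamma_\ell+w_C)=\gamma_\ell R+\tfrac12\left(\mu-R_1-\gamma R_2+\sqrt{\Delta_C}\right)$$

is smooth in $(C,\omega)$, and $V_\ell\ge\gamma\mu$ by (9). Since $\pi_C/\delta$ is outer, $g_\ell=(\pi_C/\delta)\,\mathcal O[V_\ell]$. Equation (10) now gives

$$G_\ell=\gamma_\ell^{-1}C_\ell\,\delta(A_\ell)\,\pi_C(A_\ell)^{-1}\,\mathcal O[V_\ell](A_\ell)^{-1}.$$

The right side is a smooth function of the pair $(C,\pi)$ on the open set where both matrices $\pi(A_\ell)$ are invertible. This open set contains the graph $\{(C,\pi_C):C\in E\}$, which is a finite union of manifolds of dimension less than $n$. The image of the graph in $\mathbb R^n$ is therefore null. Q.E.D.

**Proof of Proposition 2:** (i) The upper bound follows from $w>0$. The lower bound is trivial if $\sigma_\ell=0$. Otherwise $c_\ell>0$, and (9) gives $w\le d_\ell/c_\ell$. Since $\int P_\ell=1$ and $\int P_\ell d_\ell=1-\rho_\ell^2$, Jensen's inequality in (13) gives

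$$c_\ell\ge\frac{\gamma_\ell^2\sigma_\ell^2/\mu}{\gamma_\ell+(1-\rho_\ell^2)/c_\ell}.$$

Rearranging yields the claim.

(ii) We first determine when $k=0$ is an equilibrium under equal persistence. Let $\sigma=(\gamma\sigma_1,\sigma_2)$ and $y=\sigma/(1-\rho z)$, so that $\langle y,h\rangle=\sigma h(\rho)'$. Poisson's formula gives

$$(1-\rho^2)^2h(\rho)=\int P\,(1-\rho z)^2h,$$

and hence $|h(\rho)|\le\int|h|/(1-\rho^2)$. Equality holds for $h=\sigma/(1-\rho z)^2$. By (4), $k=0$ is an equilibrium if and only if

$$\gamma^2\sigma_1^2+\sigma_2^2\le\mu(1-\rho^2)^2.\tag{A.3}$$

By Proposition 1, it remains to prove uniqueness for $\gamma<1/2$. Then $\sigma_2>0$, so any solution $c$ of (13) has positive coordinates. The first inequality in (16) and the hypothesis give $(1-2\gamma)c_1\le\gamma c_2$, that is, $a\ge b$.

Let $u_\alpha$ be the function (14) evaluated at $\alpha c$, which replaces $(a,b)$ by $(\alpha a,\alpha b)$. Since $a\ge b>0$, it is strictly increasing in $\alpha>0$, and it tends to $d$ as $\alpha\to0$. Therefore

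$$\frac{T_\ell(\alpha c)}{\alpha}=\frac{\gamma_\ell^2\sigma_\ell^2\,\bar c}{\mu}\exp\left\{-\int P\log\left[u_\alpha+(\gamma_\ell-\gamma)\alpha\bar c\right]\right\}\tag{A.4}$$

is strictly decreasing in $\alpha$. The map $T$ is also increasing, because $w$ decreases in $c$.

Suppose that $c'\neq c$ is another solution. After relabeling, $\alpha=\max_\ell c'_\ell/c_\ell>1$. Then $c'=T(c')\le T(\alpha c)<\alpha c$ in both coordinates, which contradicts the definition of $\alpha$.

Finally, compare (A.4) at $\alpha=1$ with its limit as $\alpha\to0$, using $\int P\log d=2\log(1-\rho^2)$. This gives

$$c_\ell<\frac{\gamma_\ell^2\sigma_\ell^2\,\bar c}{\mu(1-\rho^2)^2}.$$

Summing over $\ell$ shows that (A.3) fails. An attentive equilibrium thus cannot coexist with $k=0$.

(iii) Now $c_2=0$, $a=\gamma c_1$, and $b=(1-\gamma)c_1$. Equation (13) becomes

$$\Psi(c_1)\equiv\int P\log u=\log(\gamma^2\sigma_1^2/\mu).$$

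By (14), $\Psi$ is smooth on $[0,\infty)$, with $\Psi(0)=2\log(1-\rho^2)$ and $\Psi'(0)=(2\gamma-1)\int P/d<0$. Also $\Psi(c_1)\to\infty$, because $u>\gamma c_1$. If $\log(\gamma^2\sigma_1^2/\mu)$ lies strictly between $\min\Psi$ and $\Psi(0)$, there are at least two positive solutions. Condition (A.3) holds as well, so $k=0$ is a third equilibrium. Q.E.D.

**Proof of Proposition 3:** Let $c$ be the initial solution and $\widetilde T$ the map (13) after the change. Then $\widetilde T(c)\ge c$, with strict inequality in one coordinate. The map $\widetilde T$ is increasing, bounded, and continuous on the positive quadrant. Its iterates from $c$ therefore rise to a fixed point $\tilde c\ge c$ with $\tilde c\neq c$, which is the new equilibrium.

By (7), $w$ falls strictly at every frequency. By (3), $g_\ell(0)$, $g_\ell(\rho_\ell)$, and $|g_\ell(e^{i\omega})|$ all rise strictly. The result follows from

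$$k_\ell(z)/\sigma_\ell=\gamma_\ell\, g_\ell(\rho_\ell)\,g_\ell(z)/(1-\rho_\ell z).$$

Q.E.D.

**Proof of Proposition 4:** Since $c_1>0$, the spectral density is rational if and only if $w$ is. Because $w$ is even, it is then a rational function of $\tau=z+1/z$.

If $\rho_1=\rho_2$, then $\Gamma$ in (14) is a quadratic in $\tau$ with distinct roots, because $ab>0$. So $w$ is not rational.

Suppose that $\rho_1\ne\rho_2$, so that $\sigma_2>0$ and $c_2>0$. The functions $\xi_\ell=d_\ell/c_\ell$ are affine in $\tau$ with negative slopes, and (7) reads

$$w\left[(1+w)\xi_2+(\gamma+w)\xi_1\right]=(\gamma+w)\xi_1\xi_2.\tag{A.5}$$

If this quadratic in $w$ has a rational root, then by Gauss's lemma it splits into two linear factors over $\mathbb C[\tau]$. Its leading coefficient $\xi_1+\xi_2$ has degree one, so one factor has a constant leading coefficient. Thus (A.5) has a polynomial root $N(\tau)$.

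This root cannot be constant. For a constant $N\ne-\gamma$, only the right side of (A.5) has degree two. For $N=-\gamma$, only the right side vanishes. If $N$ has degree $m\ge1$, comparing degrees gives $2m+1=m+2$, so $N$ is affine.

At the zero of $\gamma+N$, equation (A.5) gives $\gamma(1-\gamma)\xi_2=0$. Hence $\gamma+N=\beta_2\xi_2$ for a constant $\beta_2$. Dividing (A.5) by $\xi_2$ yields

$$N(1+N+\beta_2\xi_1)=(\gamma+N)\xi_1.$$

At the zero of $N$ this gives $\xi_1=0$, so $N=\beta_1\xi_1$ for a constant $\beta_1$. Dividing by $\xi_1$ yields $\beta_1(1+N)+\beta_2N=\gamma+N$. Thus $\beta_1=\gamma$, $\beta_2=1-\gamma$, and

$$\gamma(1+\xi_1)=(1-\gamma)\xi_2.\tag{A.6}$$

Matching slopes and intercepts in (A.6) gives the values of $c_1$ and $c_2$ in (15). They are positive exactly when $\rho_2<\rho_1$.

Conversely, under (A.6) the function $w=\gamma\xi_1$ is the positive root of (A.5). Then $\gamma+w$ is proportional to $d_2$, so $g_1$ is proportional to $1/(1-\rho_2z)$ and $p_t$ is the stated AR(2) process. Given $c$, the function $w$ is determined, and (13) holds for exactly one value of each $\sigma_\ell^2/\mu$. Q.E.D.

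**Proof of Theorem 3:** By Theorem 1, the generating function of the output response is

$$\psi(z)=\sum_{t\ge0}\psi_tz^t=\frac{\sigma_1-C_1g_1(z)}{1-\rho z},\qquad C_1=\gamma\sigma_1g_1(\rho).$$

We continue it beyond the unit disk and locate its singularities.

The function $d(z)=1+\rho^2-\rho(z+1/z)$ maps $\{|z|>1\}$ conformally onto the complement of the interval $[(1-\rho)^2,(1+\rho)^2]$. It reverses the sign of the imaginary part. The function $\Gamma$ vanishes where $d=b-a\pm2i\sqrt{ab}$, and $ab>0$. Its only zeros in $|z|\ge1$ are therefore $\zeta$ and $\bar\zeta$. Both are simple, and $\operatorname{Im}\zeta>0$.

Let $\mathcal D$ be the set $\{|z|\ge1\}$ with the radial rays from $\zeta$ and $\bar\zeta$ to infinity removed. Since $\Gamma>0$ on the unit circle and $\mathcal D$ retracts radially onto it, the positive square root of $\Gamma$ extends analytically to $\mathcal D$. So does $u$, and

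$$\frac1u=\frac{\sqrt\Gamma-(d+a-b)}{2ab}.\tag{A.7}$$

Because $\log u$ is analytic near the circle, $g_1$ is analytic and free of zeros on a neighborhood of the closed disk. On the circle $g_1(z)g_1(1/z)=\bar c/u(z)$. Thus

$$g_1(z)=\frac{\bar c}{u(z)\,g_1(1/z)}\tag{A.8}$$

continues $g_1$ analytically to $\mathcal D$.

The apparent pole of $\psi$ at $1/\rho$ is removable. Indeed, $\Gamma>0$ on the real segment $[1,1/\rho]$, so $\sqrt\Gamma$ remains positive there. At $z=1/\rho$ we have $d=0$, $\sqrt\Gamma=a+b$, and $u=a=\gamma\bar c$. Equation (A.8) then gives

$$C_1g_1(1/\rho)=\frac{C_1}{\gamma g_1(\rho)}=\sigma_1.$$

It follows that $\psi$ is analytic in the plane with the two rays removed. By (A.7) and (A.8), near $\zeta$ it has the form

$$\psi(z)=h_0(z)+h_1(z)\sqrt{1-z/\zeta},$$

with $h_0$ and $h_1$ analytic. We have $h_1(\zeta)\ne0$, because the zero of $\Gamma$ is simple and $\sqrt\Gamma$ enters $\psi$ with the nonzero coefficient $-C_1\bar c/[2ab(1-\rho z)g_1(1/z)]$. The conjugate expansion holds at $\bar\zeta$.

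By singularity analysis (Flajolet and Sedgewick (2009, Theorem VI.5)), the contributions of finitely many dominant square-root singularities add. A singularity of the above form contributes $-h_1(\zeta)\zeta^{-t}t^{-3/2}/(2\sqrt\pi)$, with error $O(t^{-5/2}|\zeta|^{-t})$. Hence

$$\psi_t=-\frac{t^{-3/2}}{\sqrt\pi}\operatorname{Re}\left[h_1(\zeta)\zeta^{-t}\right]+O\left(t^{-5/2}|\zeta|^{-t}\right),$$

which is (17).

Finally, the angles $\theta t+\varphi$ advance in steps of $\theta\in(0,\pi)$. They enter each of the closed arcs of length $\theta$ centered at $0$ and at $\pi$ infinitely often. On these arcs the cosine is at least $\cos(\theta/2)>0$ and at most $-\cos(\theta/2)$, respectively. So $\psi_t$ takes each sign infinitely often. Q.E.D.
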